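# Short Proofs for Posting Prices with Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller with one item makes take-it-or-leave-it offers to $n$ successive bidders, whose values are i.i.d. from an unknown distribution on $[1,h]$. Babaioff, Blumrosen, Dughmi and Singer proved that ignorance of the distribution can cost a factor of $\Omega(\log h/\log\log h)$ in revenue. They also proved that, given enough bidders, it costs only a constant factor under a monotone hazard rate. We give a short elementary proof of each result. The lower bound comes from summing a geometric series, and improves to the optimal order $\Omega(\log h)$. It holds for every $n$, for randomized mechanisms, and for a seller with a prior over distributions. The upper bound comes from a union bound and Bernoulli's inequality, and its constant improves from $1/(2e)$ to $1/4$.

**Keywords:** posted prices, prior-independent mechanisms, monotone hazard rate.

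## 1 Introduction

Bayesian auction theory gives the seller the distribution of the bidders' values, while worst-case analysis assumes no distribution at all. Babaioff, Blumrosen, Dughmi and Singer [2, 3] studied posted prices in a model between the two. Values are drawn independently from one distribution $F$ on $[1,h]$, and the seller does not know $F$. Each of $n$ bidders receives a single offer, and the first acceptance ends the sale. The benchmark is the revenue $R^{on}(F)$ of a seller who faces the same process and knows $F$.

Their first main result is that no deterministic mechanism approximates this benchmark to within a factor better than $\Omega(\log h/\log\log h)$ [2, Theorem 1]. They extend it to priors over distributions and to randomized mechanisms, and complement it with a positive result. We reprove all of these theorems from first principles, starting with a stronger form of the lower bounds.

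**Theorem:** *For every $n\ge1$ and $h\ge2$ there is a family of $k=\lfloor\log h\rfloor$ distributions on which no posted-price mechanism, deterministic or randomized, guarantees more than a $5/k$ fraction of $R^{on}(F)$. The same bound holds in expectation under a fixed prior on the family.*

The proof in [2] uses distributions with many atoms and counts the prices posted at each scale. It then conditions on the number of bidders with the top value and estimates the resulting binomial and hypergeometric probabilities. We keep only two atoms in each distribution. The revenue is then bounded by a sum with one term per price, and each price contributes a geometric series across the family. This also allows consecutive scales to differ by a factor of $2$, which removes the $\log\log h$.

The positive result [2, Theorem 11] concerns the *Equal-Sample-of-Every-Scale* mechanism, which offers the prices $h/2,h/4,\dots,1$ to equal blocks of bidders.

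**Theorem:** *Suppose that $\log h$ is a positive integer and $\log h\le n^\epsilon$, where $0<\epsilon<1$. On every monotone hazard rate distribution, this mechanism earns at least a $\frac{1-\epsilon}{4}$ fraction of the expected highest value, and hence of $R^{on}(F)$.*

The fraction in [2] is $\frac{1-\epsilon}{2e}$. The mechanism there is described for integer $\log h$. For all other $h$, we show that its natural rounding still achieves $\frac{1-\epsilon}{2e}$.

The original analysis compares expected maxima through harmonic numbers, proves that the maximum inherits a monotone hazard rate, and invokes a tail bound of Barlow and Marshall [5]. We compare the tail of the revenue directly with the tail of the highest value, and take expectations only in the last line. None of those three steps is then needed.

**Related Work:** The model and the mechanism are from [2]. So are two ingredients of our lower bound: giving the top value probability $1/n$, and weighting each distribution inversely to its top value. The latter is the familiar equal-revenue weighting. Adamczyk et al. [1] also use it for logarithmic lower bounds on posted prices, with correlated values and a different benchmark. We know of no earlier $\Omega(\log h)$ bound for every $n$ in the present model. Our comparisons and statement numbers refer to the conference paper [2]. We have not consulted the full text of the journal version [3], whose harmonic-number lemma is restated and used by Braun, Buttkus and Kesselheim [7].

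Our only use of the hazard rate is the classical inequality $S(cx)\ge S(x)^c$ for the survival function, which characterizes distributions with increasing failure rate average [6]. Cai and Daskalakis [8] use its quantile form in pricing. Babaioff et al. [4] study unknown monotone hazard rate demand with several items for sale.

The closest argument to our upper bound is due to Giannakopoulos, Poças and Zhu [9, Lemma 3.3]. They combine the same classical inequality with Jensen's inequality and the expected order statistics of the exponential distribution. This gives $S(c\,E[X_n])\ge e^{-c\mathcal H_n}$, where $X_n$ is the highest value and $\mathcal H_n$ is the harmonic number. Followed by estimates on harmonic numbers, their lemma is the shortest route to the positive result that we know from earlier work. We keep its first step and replace the others by a union bound.

Section 2 fixes notation. Section 3 proves the deterministic lower bound, and Section 4 reads off its extensions. Section 5 proves the positive result, and Appendix A deals with rounding $\log h$.

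## 2 Preliminaries

Throughout, $h>1$ and logarithms are to base $2$. The values $v_1,\dots,v_n\in[1,h]$ are i.i.d. with distribution $F$. A bidder accepts a price exactly when it is at most her value.

Bidder $i$ is reached only after $i-1$ rejections, so a deterministic mechanism is a vector $\mathbf p=(p_1,\dots,p_n)$ of nonnegative prices. A randomized mechanism is a random such vector, independent of the values. We write:

- $R^M(F)$ for the expected revenue of a mechanism $M$;
- $R^{on}(F)$ for the best expected revenue of a price vector chosen with knowledge of $F$;
- $X_n=\max_i v_i$ for the highest value;
- $S(x)=\Pr[v_1\ge x]$ for the probability that a bidder accepts the price $x$.

No bidder pays more than her value, so $R^{on}(F)\le E[X_n]$.

## 3 A tight lower bound for deterministic mechanisms

**Theorem 1.** *Let $n\ge1$, and let $k$ be an integer with $1\le k\le\log h$. There are distributions $F_1,\dots,F_k$ on $[1,h]$ such that every deterministic posted-price mechanism $M$ satisfies*

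$$R^M(F_j)\le\frac5k\,R^{on}(F_j)\qquad\text{for some } j.$$

Taking $k=\lfloor\log h\rfloor$ gives an $\Omega(\log h)$ lower bound, which implies [2, Theorem 1]. It matches the $O(\log h)$ approximations of [2, Proposition 2], which are deterministic for $n\ge\log h$ and randomized for every $n$. Taking $k=\lfloor\log h/\log\log h\rfloor$, for $h\ge4$, recovers the version for small families stated in [2].

### 3.1 Two simple bounds

For $j=1,\dots,k$, let $F_j$ take the value $2^j$ with probability $1/n$, and the value $1$ otherwise. A seller who knows $j$ can offer $2^j$ to everybody. Hence

$$2^{-j}R^{on}(F_j)\ \ge\ 1-(1-1/n)^n\ \ge\ 1-1/e\ >\ 3/5. \tag{1}$$

Without knowing $j$, the seller gets only a constant from all $k$ normalized revenues together.

**Lemma 2.** *Every deterministic posted-price mechanism $M$ satisfies*

$$\sum_{j=1}^k 2^{-j}R^M(F_j)\le3. \tag{2}$$

*Proof.* Let $M$ post $p_1,\dots,p_n$, and draw the values from $F_j$. There is at most one sale, so the bidders of value $1$ pay at most $1$ in total. Bidder $i$ has value $2^j$ with probability $1/n$. In that case she pays at most $p_i$, and pays nothing if $p_i>2^j$. Therefore

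$$R^M(F_j)\le1+\frac1n\sum_{i:\,p_i\le2^j}p_i.$$

Multiplying by $2^{-j}$ and summing over $j$,

$$\sum_{j=1}^k2^{-j}R^M(F_j)\ \le\ \sum_{j=1}^k2^{-j}+\frac1n\sum_{i=1}^n\ \sum_{j:\,2^j\ge p_i}\frac{p_i}{2^j}\ \le\ 1+2.$$

The last step holds because each innermost sum is geometric, with ratio $1/2$ and first term at most $1$. □

### 3.2 Proof of Theorem 1

By (2), some $j$ has $2^{-j}R^M(F_j)\le3/k$. Dividing by (1) gives $R^M(F_j)/R^{on}(F_j)\le5/k$. □

## 4 Priors and randomization

For a prior $g$ over distributions, let $R^M(g)$ and $R^{on}(g)$ be the expectations of $R^M(F)$ and $R^{on}(F)$ for $F\sim g$. The mechanism may depend on $g$.

**Theorem 3.** *For $n$ and $k$ as in Theorem 1, there is a prior $g$ on $F_1,\dots,F_k$ such that every posted-price mechanism $M$, deterministic or randomized, satisfies $R^M(g)\le\frac5kR^{on}(g)$.*

*Proof.* Averaging over the price vector extends (2) to randomized mechanisms. Let $g$ choose $F_j$ with probability $2^{-j}/\sigma$, where $\sigma=\sum_{j=1}^k2^{-j}$. Then (2) gives $R^M(g)\le3/\sigma$, and (1) gives $R^{on}(g)\ge3k/(5\sigma)$. □

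An inequality that holds on average over $j$ holds for at least one $j$.

**Corollary 4.** *Theorem 1 also holds for randomized mechanisms.*

With $k=\lfloor\log h\rfloor$, these two statements imply Theorem 7 and Corollary 10 of [2], and drop their assumption that $n>4\log h/\log\log h$.

## 5 An upper bound under a monotone hazard rate

### 5.1 The distributions

We say that $F$ has a *monotone hazard rate* (MHR) if $-\ln S$ is convex on the interval $\{x\ge0:S(x)>0\}$. When $F$ has a density $f$, the function $-\ln S$ is the integral from $0$ of the hazard rate $f/S$. The definition therefore covers every distribution with nondecreasing $f/S$, as considered in [2]. It also covers point masses.

Since $-\ln S(0)=0$, convexity gives

$$S(cx)\ge S(x)^c\qquad\text{for all }x\ge0\text{ and }0<c<1, \tag{3}$$

the case $S(x)=0$ being trivial. We use no other consequence of the MHR assumption.

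### 5.2 The prices

Let $k=\lceil\log h\rceil$, assume $n\ge k$, and put $m=\lfloor n/k\rfloor\ge1$. The mechanism splits the first $km$ bidders into $k$ consecutive blocks of size $m$. It offers the price $\max\{1,h/2^i\}$ throughout block $i$. For integer $\log h$, this is exactly the Equal-Sample-of-Every-Scale mechanism of [2].

Let $P$ be its realized revenue. The last price is $1$, so the item is always sold and $P\ge1$.

### 5.3 Bounding the revenue

**Theorem 5.** *Let $0<\epsilon<1$ and $\lceil\log h\rceil\le n^\epsilon$. For every MHR distribution on $[1,h]$,*

$$E[P]\ge\frac{1-\epsilon}{4}\,E[X_n].$$

We first record what a single block achieves. This step holds for any distribution on $[1,h]$.

**Lemma 6.** *If $0\le u\le1$ and $S(y)\ge\frac{u}{m+1}$, then $\Pr[P\ge y/2]\ge u/2$.*

*Proof.* The claim is trivial if $u=0$ or $y\le1$. Otherwise $S(y)>0$, so $1<y\le h$, and some block has its price in $[y/2,y]$. Suppose that a bidder of this block has value at least $y$. Then the item is sold in this block or in an earlier, more expensive one, so $P\ge y/2$.

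Put $q=\frac{u}{m+1}$. Bernoulli's inequality gives $(1-q)^{-m}=\big(1+\frac q{1-q}\big)^m\ge1+\frac{mq}{1-q}$. Hence

$$\Pr[P\ge y/2]\ \ge\ 1-(1-q)^m\ \ge\ \frac{mq}{1+(m-1)q}\ =\ \frac{mu}{m+1+(m-1)u}\ \ge\ \frac u2.\qquad\square$$

*Proof of Theorem 5.* Put $c=1-\epsilon$, so that $n^c\le n/k<m+1$. Fix $x\ge0$ and let $u=\Pr[X_n\ge x]$. The union bound gives $S(x)\ge u/n$. By (3) and $u^c\ge u$,

$$S(cx)\ \ge\ \Big(\frac un\Big)^c\ \ge\ \frac u{n^c}\ \ge\ \frac u{m+1}. \tag{4}$$

Lemma 6 now gives $\Pr[P\ge cx/2]\ge\frac12\Pr[X_n\ge x]$. Integrating over $x$,

$$E[P]=\frac c2\int_0^\infty\Pr[P\ge cx/2]\,dx\ \ge\ \frac c4\int_0^\infty\Pr[X_n\ge x]\,dx=\frac c4\,E[X_n].\qquad\square$$

## A Rounding in Section 5

For integer $\log h$, Theorem 5 has exactly the hypothesis of [2, Theorem 11]. For other $h$, the ceiling makes our hypothesis slightly stronger. The original hypothesis still gives the original constant.

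**Claim 7.** *Let $h>1$, $0<\epsilon<1$ and $\log h\le n^\epsilon$. For every MHR distribution on $[1,h]$, the mechanism of Section 5.2 satisfies $E[P]\ge\frac{1-\epsilon}{2e}E[X_n]$.*

*Proof.* Since $n$ is an integer and $n\ge\log h$, we have $n\ge k$, so the mechanism is defined. If $h\le5$, then $P\ge1\ge X_n/(2e)$.

If $h>5$, then $\log h\ge\frac34k$. For $k=3$ this follows from $\log5>9/4$, and for $k\ge4$ from $\log h>k-1$. With $c=1-\epsilon$ we get $n^c\le n/\log h\le\frac43(m+1)$. Thus (4) holds with $\frac34u$ in place of $u$ in its last term. Lemma 6 and the same integration give $E[P]\ge\frac{3c}{16}E[X_n]$, and $\frac3{16}>\frac1{2e}$ because $e>8/3$. □
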